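\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\def\R{\mathbb R}\def\T{\mathbb T}\def\E{\mathbb E}\def\P{\mathbb P}
\def\Cc{\mathcal C}\def\Fc{\mathcal F}\def\Ec{\mathcal E}\def\Lc{\mathcal L}
\def\Rc{\mathcal R}\def\Kc{\mathcal K}\def\Bc{\mathcal B}\def\Dc{\mathcal D}
\def\Oc{\mathcal O}\def\Wc{\mathcal W}\def\mm{\mathfrak m}\def\eps{\varepsilon}
\DeclareMathOperator{\KL}{KL}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}\DeclareMathOperator{\Lip}{Lip}

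\title{Vanishing Entropy under Time-Inconsistency: Convergence and Equilibrium Selection for Almost Every H\"older Reward on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy-regularized equilibria of time-inconsistent diffusion control problems are known to approach an equilibrium of the original problem along subsequences. We determine the whole zero-temperature limit for almost every reward. The model is infinite-horizon drift control of a uniformly elliptic diffusion on the $d$-dimensional torus, with stationary feedbacks, a compact action set, and a log-convex discount on the entropy. The data are $\alpha$-H\"older in the state, where $0<\alpha<1$ and $\alpha(1+\alpha)<d$, and Lipschitz in the action. No concavity or smallness is assumed. ``Almost every'' refers to an explicit, arbitrarily small random perturbation of the reward within the same class. We prove that the number of equilibria is finite and odd. At every small temperature $\lambda$ there are exactly as many regularized equilibria, and they converge to the equilibria, one to each, at rate $\sqrt{\lambda\ln(1/\lambda)}$. Every $\eps$-equilibrium lies within $O(\sqrt\eps)$ of an exact one. The curve of regularized equilibria that starts at infinite temperature selects a single equilibrium. Examples show that the exponent $1/2$ is optimal for policies, that multiple equilibria occur, and that convergence can fail for an exceptional smooth reward.
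\end{abstract}

\section{Introduction}

An agent who discounts non-exponentially may later wish to abandon the plan that she prefers today. Following Strotz \cite{Strotz}, one looks for an equilibrium of the game among her successive selves. For diffusions, equilibria are described by the extended HJB system of \cite{BKM} or the equilibrium HJB equation of \cite{Yong}. The classical theory of these equations concerns smooth data and regular feedbacks; see \cite{LP,Global} for finite-horizon results. Without concavity in the action, the maximizer of the Hamiltonian may jump, and this theory does not apply.

Entropy regularization, introduced to continuous-time reinforcement learning in \cite{WZZ}, replaces the maximizer by a Gibbs measure of temperature $\lambda$. In time-consistent problems the value converges as $\lambda\to0$ \cite{TZZ}, which justifies computing at a small temperature. Under time-inconsistency, the limit $\lambda\to0$ was used in \cite{BHWZ} to construct equilibria of Markov decision processes. Wang, Yu, Zhang and Zhou \cite{WYZZ} carried this method to drift-controlled diffusions, and their work is our starting point. Extensions to mean field games and to countable state spaces appear in \cite{BWYZ,CW}. At positive temperature, \cite{HYZ} proves convergence of policy iteration on a finite horizon, \cite{CW} bounds the regret of the iterates in discrete time, and \cite{Wu} studies sensitivity to model parameters.

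The convergence in \cite{BHWZ,WYZZ,BWYZ,CW} comes from compactness and holds along subsequences. For diffusions, the policies converge only weakly. This suffices for existence, but leaves open how the regularized problem is related to the original one. Do the regularized equilibria converge, and how fast? Can every equilibrium be reached? Is a policy with small regret close to an equilibrium? If there are several equilibria, does the regularization single one out?

We answer these questions for almost every reward. We work in a periodic version of the model of \cite{WYZZ}, with the additional regularity stated in Assumption \ref{ass}. We add to an arbitrary reward a small random perturbation from the same H\"older class. Our main result, Theorem \ref{thm:main}, states that with probability one:
\begin{itemize}
\item the equilibria are finite and odd in number;
\item each is the limit of exactly one branch of regularized equilibria, there are no other branches at small temperature, and values and policies converge strongly at rate $\sqrt{\lambda\ln(1/\lambda)}$;
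\item every $\eps$-equilibrium, however it was computed, is within $O(\sqrt\eps)$ of an equilibrium;
\item exactly one equilibrium is joined to $\lambda=\infty$ by a curve of regularized equilibria.
\end{itemize}
An exceptional set is unavoidable. In Example \ref{ex:fail} the data are smooth and the regularized equilibrium is unique at each temperature, yet its value has no limit.

For finite games, generic oddness is due to Wilson \cite{Wilson} and Harsanyi \cite{Har}, and selection by the logit curve is due to McKelvey and Palfrey \cite{MP}. Finite stochastic games are treated in \cite{HP,DE}. Those arguments rest on finite systems of smooth equations. Here there is a continuum of states, the best response is discontinuous, and the derivative of its Gibbs approximation can be of order $1/\lambda$. We overcome this in three steps.

Firstly, a renewal identity for the discount function turns the equilibrium condition into an equation $\zeta=g+T_\lambda\zeta$ for a single function of the state (Theorem \ref{thm:fix}). The action-independent part $g$ of the perturbation enters additively.

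Secondly, we show that a rough perturbation removes the factor $1/\lambda$ after integration in the state (Theorem \ref{thm:rough}). The value function depends on the perturbation, so the estimate must hold for all value functions and all temperatures at once. We obtain it from a martingale over spatial scales, using the convexity of the Hamiltonian in the costate. The idea that averaging along an irregular function smooths a discontinuous nonlinearity comes from regularization by noise for differential equations \cite{Davie,CG,GG}.

Finally, we reduce the equation to finitely many dimensions, uniformly in $\lambda\in[0,\infty]$, and show that the reduced maps converge in $\Cc^1$ as $\lambda\to0$. Sard's theorem and the counting argument of \cite{Har,MP} then apply. Compactness of the state space and limited smoothness of the perturbation are both used. We make no claim for non-periodic problems or for generic $\Cc^\infty$ rewards.

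Section \ref{sec:model} describes the model and the perturbation. Sections \ref{sec:fix} and \ref{sec:rough} carry out the first two steps. Section \ref{sec:main} contains the main theorem, its proof and the examples.

\subsection{Notations}
Let $\T^d=\R^d/\mathbb Z^d$. The spaces $\Cc^0,\Cc^\alpha,\Cc^1,\Cc^{j,\alpha}$ and $W^{2,p}$ are taken on $\T^d$. We fix $p=\frac{d+2}{1-\alpha}$, so that $W^{2,p}\subset\Cc^{1,\alpha}$. We write $\Dc_j$ for the dyadic cubes of side $2^{-j}$, $|Q|$ for volume, and $\Wc_1$ for the Wasserstein distance of order one. For functions of time, $(k*f)(t)=\int_0^tk(s)f(t-s)ds$. The positive constants $c,C$ may change from line to line. They never depend on $\lambda$.

\section{Model Setup}\label{sec:model}

Let $U\subset\R^\ell$ be compact, with a reference probability measure $\mm$. Let $\Fc$ be the space of functions $F:\T^d\times U\to\R$ with
\[
\|F\|_\Fc:=\sup_a\|F(\cdot,a)\|_{\Cc^\alpha}+\sup_x\Lip F(x,\cdot)<\infty .
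\]

\begin{Assumption}\label{ass}
The exponent $\alpha\in(0,1)$ satisfies $\alpha(1+\alpha)<d$, and:
\begin{itemize}
\item[(i)] $\mm(B_s(a))\ge cs^\ell$ for all $a\in U$ and $s\in(0,1]$;
\item[(ii)] $\sigma\in\Cc^\alpha(\T^d;\R^{d\times d})$ is everywhere invertible, and $b=(b_1,\dots,b_d)\in\Fc^d$;
\item[(iii)] $r:[0,\infty)\to\Fc$ is continuously differentiable and $\int_0^\infty(\|r(t)\|_\Fc+\|\partial_tr(t)\|_\Fc)dt<\infty$;
\item[(iv)] $\delta:[0,\infty)\to(0,\infty)$ is twice continuously differentiable, log-convex and integrable, with $\delta(0)=1$.
\end{itemize}
\end{Assumption}

\begin{Remark}
The condition on $\alpha$ is automatic if $d\ge2$. If $d=1$, any H\"older data satisfy it after lowering $\alpha$. Part (i) covers finite action sets, and normalized Lebesgue measure under the cone condition of \cite{WYZZ}. Part (iv) expresses decreasing impatience. It covers $(1+t)^{-s}$ with $s>1$ and finite mixtures of exponentials. The main example of a reward is $r(t)=\delta(t)F$ with $F\in\Fc$, but no relation between $r$ and $\delta$ is required.
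\end{Remark}

We consider rewards $r(t)+\delta(t)h$, where
\begin{equation}\label{eq:h}
h(x,a)=g(x)+\xi(x)\cdot m(x,a),\qquad m(x,a):=(a,b(x,a))\in\R^n,\quad n:=\ell+d,
\end{equation}
with $g\in\Cc^1$ and $\xi\in\Cc^\alpha(\T^d;\R^n)$. The unperturbed problem corresponds to $g=0$, $\xi=0$.

A \emph{feedback} is a Borel map $\pi$ from $\T^d$ to the probability measures on $U$. Feedbacks that agree a.e.\ are identified, and $\pi$ is \emph{pure} if it is a.e.\ a Dirac mass. Write $F^\pi(x)=\int F(x,a)\pi(x,da)$. The equation $dX_t=b^\pi(X_t)dt+\sigma(X_t)dW_t$ has a unique weak solution. We denote its semigroup by $P^\pi_t$ and its generator by
\[
L^\pi=\Lc+b^\pi\cdot D,\qquad \Lc=\tfrac12\tr(\sigma\sigma^TD^2).
\]
Let $\KL$ denote relative entropy with respect to $\mm$. At temperature $\lambda\in(0,\infty)$, a feedback is \emph{admissible} if $\KL(\pi(\cdot))$ is bounded. At $\lambda=0$ every feedback is admissible and entropy terms are omitted. The value is
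\[
J^\pi_\lambda=\int_0^\infty P^\pi_t\big[r^\pi(t)+\delta(t)\big(h^\pi-\lambda\KL(\pi)\big)\big]dt .
\]
For normalized Lebesgue measure, $-\KL$ is the Shannon entropy used in \cite{WYZZ}, up to a constant that does not affect equilibria. Let $\pi'\otimes_t\pi$ be the control that follows $\pi'$ until time $t$ and $\pi$ afterwards.

\begin{Definition}
Let $\lambda\in[0,\infty)$. An admissible $\pi$ is an equilibrium at temperature $\lambda$ if
\begin{equation}\label{eq:def}
\limsup_{t\downarrow0}\frac{J_\lambda^{\pi'\otimes_t\pi}(x)-J^\pi_\lambda(x)}{t}\le\eps\qquad\text{for all $x$ and all admissible $\pi'$}
\end{equation}
holds with $\eps=0$. The set of these equilibria is $\Ec_\lambda$. An $\eps$-equilibrium is a feedback that satisfies \eqref{eq:def} with $\lambda=0$. We also set $\Ec_\infty=\{\mm\}$ and $J^\mm_\infty=J^\mm_0$.
\end{Definition}

We now specify the law of the perturbation. Fix any amplitude $\varsigma>0$ and any $\beta$ with
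\begin{equation}\label{eq:beta}
\alpha<\beta<\frac{d(1+\alpha)}{d+1+\alpha}.
\end{equation}
This interval is nonempty because $\alpha(1+\alpha)<d$. Let $\chi$ be smooth, equal to $1$ on $[0,1]^d$, and supported in $(-1,2)^d$. For $Q\in\Dc_j$, $j\ge2$, let $\chi_Q$ be the rescaled copy that equals $1$ on $Q$. Let $(\mathsf t_i)$ be the real trigonometric basis, listed by increasing frequency. Put
\begin{equation}\label{eq:noise}
\xi=\sum_{j\ge2}\xi_j,\qquad \xi_j=\varsigma2^{-j\beta}\sum_{Q\in\Dc_j}Z_Q\chi_Q,\qquad g=\varsigma\sum_{i\ge1}2^{-i}G_i\mathsf t_i .
\end{equation}
All coefficients are independent. The $Z_Q\in\R^n$ have density proportional to $e^{-|z|}$, and the $G_i$ are standard normal. Almost surely $\max_{Q\in\Dc_j}|Z_Q|=O(j)$. Hence the first series converges in every H\"older space of order below $\beta$. Moreover $g$ is smooth, and $h\in\Fc$.

\begin{Remark}
The law of $h$ does not depend on $r$. A property that holds almost surely for each $r$ therefore fails only on a set whose translates are all null for one fixed measure. This is the sense of ``almost every'' in \cite{HSY}. If $r=\delta F$, the perturbed reward is $\delta(F+h)$, so the discount function is preserved. If $d\ge3$ and $\alpha>1/(d-1)$, one may take $\beta>1$, and $\xi$ is then continuously differentiable.
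\end{Remark}

\section{Characterization of Equilibria at All Temperatures}\label{sec:fix}

In this section $\xi$ and $g$ are deterministic, and constants may depend on $\xi$. For $\eta\in\R^n$ and $\lambda\in(0,\infty)$, define
\begin{gather*}
\Theta(x,\eta,a)=r(0,x,a)+\eta\cdot m(x,a),\\
H_\lambda(x,\eta)=\lambda\ln\int_Ue^{\Theta(x,\eta,a)/\lambda}\mm(da),\qquad \Gamma_\lambda(x,\eta)=e^{(\Theta-H_\lambda)/\lambda}\,\mm .
\end{gather*}
Then $\Gamma_\lambda$ is the unique maximizer of $\varpi\mapsto\int\Theta\,d\varpi-\lambda\KL(\varpi)$, and the maximum is $H_\lambda$. Set $H_\infty=\int\Theta\,d\mm$ and $\Gamma_\infty=\mm$. Set $H_0=\max_a\Theta$, and let $\Gamma_0$ be the Dirac mass at a Borel selection of maximizers. Integrating over a ball of radius $\lambda$ around a maximizer gives
\begin{equation}\label{eq:soft}
0\le H_0-H_\lambda\le C\lambda\big(|\eta|+\ln(1/\lambda)\big),\qquad 0<\lambda\le\tfrac12 .
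\end{equation}

Let $\rho=-\delta'(0)$, and let $k$ be the continuous solution of the Volterra equation $k+k*\delta'=\delta''+\rho\delta'$. Define
\[
q=\partial_tr+\rho r-k*r,\qquad \Psi(u,\pi)=\int_0^\infty P^\pi_t\big[k(t)u+q^\pi(t)\big]dt .
\]
For $u\in\Cc^1$, write $\eta_u=\xi+(0,Du)$. For bounded $\zeta$, let $S_\lambda\zeta\in W^{2,p}$ be the solution of the ordinary HJB equation
\begin{equation}\label{eq:hjb}
\rho u-\Lc u-H_\lambda(\cdot,\eta_u)=\zeta .
\end{equation}
We check below that these objects are well defined. With $u=S_\lambda\zeta$, put
\[
\pi_{\lambda,\zeta}=\Gamma_\lambda(\cdot,\eta_u),\qquad T_\lambda\zeta=\Psi(u,\pi_{\lambda,\zeta}).
\]

\begin{Theorem}\label{thm:fix}
Let Assumption \ref{ass} hold and let $\|g\|_{\Cc^1}\le M$.
\begin{itemize}
\item[(i)] For $\lambda\in(0,\infty]$, the map $\zeta\mapsto\pi_{\lambda,\zeta}$ is a bijection from the continuous solutions of
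\begin{equation}\label{eq:fix}
\zeta=g+T_\lambda\zeta
\end{equation}
onto $\Ec_\lambda$, and the value of $\pi_{\lambda,\zeta}$ is $S_\lambda\zeta$. The same holds for $\lambda=0$ if, for every $\zeta\in\Cc^1$, the function $\Theta(x,\eta_{S_0\zeta}(x),\cdot)$ has a unique maximizer for a.e.\ $x$.
\item[(ii)] Let $\pi$ be an $\eps$-equilibrium with $\eps\le1$. Set $u=J_0^\pi$, $\zeta=g+\Psi(u,\pi)$ and $\Rc=H_0(\cdot,\eta_u)-\Theta^\pi(\cdot,\eta_u)$. Then $0\le\Rc\le\eps$ a.e., and $u=S_0(\zeta-\Rc)$.
\item[(iii)] All these functions $\zeta$ satisfy $\|\zeta\|_{\Cc^1}\le R_0$, where $R_0$ depends on $g$ only through $M$.
\end{itemize}
\end{Theorem}

\subsection{Proof of Theorem \ref{thm:fix}}

We first recall some linear estimates. They hold uniformly over any bounded set of Borel drifts. By \cite[Theorem 1.2]{MPZ}, the diffusion on $\R^d$ has a transition density that is continuous in both space variables. For $t\le1$ it has Gaussian upper and lower bounds, and its gradient in the starting point is at most $Ct^{-1/2}$ times a Gaussian density of variance $Ct$. Let $\mathsf p^\pi_t(x,y)$ be its periodization. The lower bound makes the oscillation of $P_t^\pi f$ decay exponentially on $\T^d$. Therefore
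\begin{equation}\label{eq:grad}
\|DP^\pi_tf\|_\infty\le Ct^{-1/2}e^{-ct}\|f\|_\infty,\qquad t>0 .
\end{equation}
We also use Duhamel's formula
\begin{equation}\label{eq:duh}
P^\pi_t-P^{\pi'}_t=\int_0^tP^\pi_s\,(b^\pi-b^{\pi'})\cdot DP^{\pi'}_{t-s}\,ds .
\end{equation}
For $\mu>0$, the resolvent $(\mu-L^\pi)^{-1}=\int_0^\infty e^{-\mu t}P^\pi_tdt$ is bounded from $L^\infty$ to $W^{2,p}$, and has norm $1/\mu$ on $L^\infty$ \cite[Chapter 9]{GT}.

The functions $H_\lambda$ are uniformly Lipschitz in $\eta$. Thus a solution of \eqref{eq:hjb}, and the difference of two solutions, solve linear equations with bounded drift. The Leray--Schauder theorem now gives a solution, which is unique. For $\lambda\in[0,\infty]$ we obtain
\begin{equation}\label{eq:S}
\begin{gathered}
\rho\|S_\lambda\zeta\|_\infty\le\|\zeta\|_\infty+C,\qquad
\|S_\lambda\zeta-S_\lambda\zeta'\|_{\Cc^1}\le C\|\zeta-\zeta'\|_\infty,\\
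\|S_\lambda\zeta\|_{\Cc^{2,\alpha}}\le C(1+\|\zeta\|_{\Cc^\alpha}).
\end{gathered}
\end{equation}
The last bound is Schauder's estimate. It applies because $u\in W^{2,p}$ implies $H_\lambda(\cdot,\eta_u)\in\Cc^\alpha$.

The next lemma is a form of the classical positivity of resolvents of log-convex kernels; see \cite{GLS}.

\begin{Lemma}\label{lm:k}
We have $\delta'+\rho\delta=k*\delta$, $k\ge0$, and $\int_0^\infty k<\rho$.
\end{Lemma}
\begin{proof}
Integrating the equation for $k$ gives the identity. The function $\varrho=-\delta'/\delta$ is nonincreasing, and it is positive because $\delta$ is integrable. Adding $\varrho(t)$ times the identity to the equation for $k$ yields
\[
k(t)=-\varrho'(t)\delta(t)+\int_0^tk(s)\,[\varrho(t-s)-\varrho(t)]\,\delta(t-s)\,ds .
\]
The source and the kernel are nonnegative, so $k\ge0$ by Picard iteration. Integrating the identity over $[0,\infty)$ gives $\int k=\rho-1/\int\delta$.
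\end{proof}

In particular, $q$ is continuous and integrable with values in $\Fc$. By \eqref{eq:grad},
\begin{equation}\label{eq:Psi}
\|\Psi(u,\pi)\|_\infty\le\|k\|_{L^1}\|u\|_\infty+C,\qquad\|\Psi(u,\pi)\|_{\Cc^1}\le C(1+\|u\|_\infty).
\end{equation}

Part (ii) of the next lemma is the verification argument of \cite{WYZZ}, together with its converse.

\begin{Lemma}\label{lm:value}
Let $\lambda\in[0,\infty)$, let $\pi$ be admissible, and let $u=J^\pi_\lambda$.
\begin{itemize}
\item[(i)] The function $u$ is the unique solution in $W^{2,p}$ of
\begin{equation}\label{eq:lin}
\rho u-\Lc u-\Theta^\pi(\cdot,\eta_u)+\lambda\KL(\pi)=g+\Psi(u,\pi).
\end{equation}
\item[(ii)] Let $\Rc=H_\lambda(\cdot,\eta_u)-\Theta^\pi(\cdot,\eta_u)+\lambda\KL(\pi)\ge0$. Then \eqref{eq:def} holds if and only if $\Rc\le\eps$ a.e.
\end{itemize}
\end{Lemma}
\begin{proof}
Put $f_\pi(t)=r^\pi(t)+\delta(t)(h^\pi-\lambda\KL(\pi))$ and $V(t)=\int_0^\infty P^\pi_sf_\pi(t+s)ds$. From
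\[
f_\pi(t+s)=e^{-s}f_\pi(t)+\int_0^se^{-(s-s')}(f_\pi+\partial_tf_\pi)(t+s')\,ds'
\]
we get $V=(1-L^\pi)^{-1}[f_\pi+V+\partial_tV]$. Hence $V$ is continuous from $[0,\infty)$ to $W^{2,p}$, and $\partial_tV+L^\pi V+f_\pi=0$. At $t=0$ this reads $-L^\pi u=f_\pi(0)+\int_0^\infty P_t^\pi\partial_tf_\pi(t)dt$. The semigroup property gives $\int_0^\infty k(t)P^\pi_tu\,dt=\int_0^\infty P^\pi_t(k*f_\pi)(t)dt$. Therefore
\[
\rho u-L^\pi u-\int_0^\infty k(t)P^\pi_tu\,dt=f_\pi(0)+\int_0^\infty P^\pi_t\big[\partial_tf_\pi+\rho f_\pi-k*f_\pi\big](t)\,dt .
\]
By Lemma \ref{lm:k}, the bracket equals $q^\pi$. This proves \eqref{eq:lin}. The difference $z$ of two solutions satisfies $\rho\|z\|_\infty\le\|k\|_{L^1}\|z\|_\infty$, so $z=0$.

For (ii), the It\^o--Krylov formula \cite[Section 2.10]{Krylov} gives
\[
J_\lambda^{\pi'\otimes_t\pi}-J^\pi_\lambda=\int_0^tP_s^{\pi'}A(s)\,ds,\qquad A(s)=(b^{\pi'}-b^\pi)\cdot DV(s)+f_{\pi'}(s)-f_\pi(s).
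\]
Here $A(s)\to A(0)$ uniformly as $s\to0$. Also $A(0)\le\Rc$, with equality for $\pi'=\Gamma_\lambda(\cdot,\eta_u)$. Since $P_s^{\pi'}$ has a density, $\Rc\le\eps$ a.e.\ implies \eqref{eq:def}. Conversely, the Gaussian upper bound gives $P_s^{\pi'}\Rc\to\Rc$ at every Lebesgue point of $\Rc$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:fix}]
Let $\lambda<\infty$, let $\pi$ be admissible, and put $u=J_\lambda^\pi$ and $\zeta=g+\Psi(u,\pi)\in\Cc^1$. Equation \eqref{eq:lin} says that $u=S_\lambda(\zeta-\Rc)$. With Lemma \ref{lm:value}(ii), this proves (ii).

If $\pi\in\Ec_\lambda$, then $\Rc=0$. Thus $u=S_\lambda\zeta$, and uniqueness of the maximizer gives $\pi=\pi_{\lambda,\zeta}$. So $\zeta$ solves \eqref{eq:fix}. Conversely, if $\zeta$ solves \eqref{eq:fix}, then $S_\lambda\zeta$ solves \eqref{eq:lin} for $\pi=\pi_{\lambda,\zeta}$. It is therefore the value of this feedback, and $\Rc=0$. The two constructions are inverse to each other.

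The map $T_\infty$ is affine, with Lipschitz constant at most $\|k\|_{L^1}/\rho<1$ on $\Cc^0$. So \eqref{eq:fix} has exactly one solution for $\lambda=\infty$, and $S_\infty\zeta=J_0^\mm$ by \eqref{eq:lin}. Finally, \eqref{eq:S} and \eqref{eq:Psi} give $\|\zeta\|_\infty\le M+C+\rho^{-1}\|k\|_{L^1}\|\zeta\|_\infty$ in all cases. The second bound in \eqref{eq:Psi} then gives (iii).
\end{proof}

\section{Regularity of the Best Response under Rough Rewards}\label{sec:rough}

From now on $\xi$ is given by \eqref{eq:noise}. By \eqref{eq:beta}, we can fix $\kappa,\tau\in(0,1)$ with
\begin{equation}\label{eq:exp}
\beta+\tau\le\kappa(1+\alpha),\qquad\beta+\kappa d+3\tau\le d .
\end{equation}
Then $\theta:=\beta/\kappa<2$. Define the Morrey norm
\[
\|f\|_*=\sup_{i\ge0}\,\sup_{Q\in\Dc_i}2^{i(d-\theta)}\int_Q|f|\,dx ,
\]
which satisfies $\|f\|_{L^1}\le\|f\|_*\le\|f\|_\infty$. For feedbacks, put $\mathsf d(\pi,\pi')=\|\Wc_1(\pi(\cdot),\pi'(\cdot))\|_*$.

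Let $\Bc_R$ be the closed ball of radius $R$ in $\Cc^{1,\alpha}(\T^d;\R^n)$, equipped with the uniform distance. For $F\in\Fc$, $\lambda\in(0,\infty]$ and $w\in\Bc_R$, set
\[
F_\lambda(x,\eta)=\int_UF(x,a)\,\Gamma_\lambda(x,\eta)(da),\qquad\nu^F_{\lambda,w}(x)=D_\eta F_\lambda\big(x,\xi(x)+w(x)\big).
\]
Let $\Fc_0\subset\Fc$ be the closed span of the $b_i$ and the $q(t)$, $t\ge0$. It is separable.

\begin{Theorem}\label{thm:rough}
Let Assumption \ref{ass} hold. For almost every $\xi$ and every $R>0$, there is a constant $C$ such that the following hold.
\begin{itemize}
\item[(i)] $\|\nu^F_{\lambda,w}\|_*\le C\|F\|_\Fc$ for all $F\in\Fc$, $\lambda\in(0,\infty]$ and $w\in\Bc_R$.
\item[(ii)] For $F\in\Fc_0$ and $\psi\in\Cc^0$, the map $(\lambda,w)\mapsto\int\psi\,\nu^F_{\lambda,w}\,dx$ is uniformly continuous on $(0,\frac12]\times\Bc_R$.
\item[(iii)] Let $w\in\Bc_R$ and $\eta=\xi+w$. Then $\Theta(x,\eta(x),\cdot)$ has a unique maximizer for a.e.\ $x$. If $\eps>0$, and a function $\eta'$ and a feedback $\pi$ satisfy
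\[
\|\eta'-\eta\|_\infty\le\eps,\qquad H_0(\cdot,\eta')-\Theta^\pi(\cdot,\eta')\le\eps^2\quad\text{a.e.},
\]
then $\mathsf d(\pi,\Gamma_0(\cdot,\eta))\le C\eps$.
\end{itemize}
\end{Theorem}

\subsection{Proof of Theorem \ref{thm:rough}}

In this proof $\Delta$ and $\dv$ act on $\eta$, and covariances are taken under $\Gamma_\lambda(x,\eta)$. Differentiation gives
\[
D_\eta F_\lambda=\lambda^{-1}\Cov(F,m),\qquad\Delta H_\lambda=\lambda^{-1}\tr\Cov(m),\qquad\partial_\lambda F_\lambda=-\lambda^{-2}\Cov(F,\Theta).
\]
Since $a$ is a component of $m$, we have $\Var F\le\|F\|_\Fc^2\tr\Cov(m)$. Hence
\begin{equation}\label{eq:dom}
|D_\eta F_\lambda|\le\|F\|_\Fc\,\Delta H_\lambda .
\end{equation}
As $\Delta H_\lambda\le C/\lambda$, part (i) is clear for $\lambda>\frac12$. Assume $\lambda\le\frac12$ from now on.

The $\Gamma_\lambda$-probability of $\{H_0-\Theta\ge\lambda s\}$ is at most $e^{-s+(H_0-H_\lambda)/\lambda}$. Thus $\Var\Theta\le C(\lambda+H_0-H_\lambda)^2$, and \eqref{eq:soft} gives
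\begin{equation}\label{eq:dl}
|\partial_\lambda F_\lambda|\le C\|F\|_\Fc\,\lambda^{-2/3}(1+|\eta|)\sqrt{\Delta H_\lambda}.
\end{equation}

Fix $F$ with $\|F\|_\Fc\le1$ and a coordinate vector $\mathbf e\in\R^n$. The field $\mathcal V_\lambda=D_\eta H_\lambda+F_\lambda\mathbf e$ is bounded uniformly in $\lambda$, and $\dv\mathcal V_\lambda\ge0$ by \eqref{eq:dom}. Write $\xi=\xi_{<j}+\xi_{\ge j}$, and define the deterministic functions
\[
\mu^\lambda_j(x,\eta)=\E\big[\dv\mathcal V_\lambda(x,\eta+\xi_{\ge j}(x))\big].
\]

\begin{Lemma}\label{lm:mu}
With deterministic constants, for $j\ge2$ and $\lambda,\lambda'\in(0,\frac12]$,
\begin{gather}
\E\,\mu^\lambda_{j+1}(x,\eta+\xi_j(x))=\mu_j^\lambda(x,\eta),\qquad 0\le\mu^\lambda_j\le C2^{j\beta},\label{eq:mu1}\\
\mu^\lambda_j(x,\eta+v)\le e^{C2^{j\beta}|v|}\mu^\lambda_j(x,\eta),\label{eq:mu2}\\
|\mu_j^\lambda-\mu_j^{\lambda'}|(x,\eta)\le C8^j(1+|\eta|)|\lambda-\lambda'|^{1/3}.\label{eq:mu3}
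\end{gather}
\end{Lemma}
\begin{proof}
The first identity follows from independence. If $x\in Q\in\Dc_j$, then $\xi_{\ge j}(x)$ is the sum of $\varsigma2^{-j\beta}Z_Q$ and an independent vector. Its density $\phi$ therefore satisfies $\phi(z+v)\le e^{2^{j\beta}|v|/\varsigma}\phi(z)$. Since $\dv\mathcal V_\lambda\ge0$, this gives \eqref{eq:mu2}. It also gives $|D\phi|\le C2^{j\beta}\phi$. Integration by parts yields
\[
\mu_j^\lambda(x,\eta)=-\int\mathcal V_\lambda(x,\eta+z)\cdot D\phi(z)\,dz,
\]
which proves the bound in \eqref{eq:mu1}. Differentiate this formula in $\lambda$. Apply \eqref{eq:dl} to $F$ and to the components of $m$, then use Cauchy--Schwarz and the bound in \eqref{eq:mu1} for $F=0$. The result is $|\partial_\lambda\mu_j^\lambda|\le C2^{3j\beta/2}\lambda^{-2/3}(1+|\eta|)$. As $\beta<2$, this implies \eqref{eq:mu3}.
\end{proof}

For a dyadic cube $Q$, set
\[
I_j(Q,\lambda,w)=\int_Q\mu_j^\lambda\big(x,\xi_{<j}(x)+w(x)\big)dx .
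\]
For fixed arguments, this is a nonnegative martingale in $j$. The next lemma controls its increments for all arguments at once.

\begin{Lemma}\label{lm:inc}
Almost surely, for every $R$ there are $C$ and $j_0$ such that
\begin{equation}\label{eq:inc}
|I_{j+1}-I_j|(Q,\lambda,w)\le C2^{-j\tau}\big(I_j(Q,\lambda,w)+|Q|\big)
\end{equation}
for all $j\ge j_0$, $\lambda\in(0,\frac12]$, $w\in\Bc_R$, and $Q\in\Dc_i$ with $i\le\kappa j$.
\end{Lemma}
\begin{proof}
By additivity, it suffices to treat $Q\in\Dc_{\lfloor\kappa j\rfloor}$.

{\bf Step 1.} We first treat a finite net. Let $\lambda'\in2^{-12j}\mathbb Z\cap(0,\frac12]$. Let $w'$ be affine on $Q$, with the entries of its slope and of its value at the centre in $2^{-2j}\mathbb Z\cap[-j,j]$. There are at most $2^{Cj}$ triples $(Q,\lambda',w')$.

Fix one triple and condition on the coefficients of levels below $j$. Write $I_{j+1}(Q,\lambda',w')=\sum Y_{Q'}$, where $Y_{Q'}$ is the integral over the subcube $Q'\in\Dc_j$. By \eqref{eq:mu1}, the sum has conditional mean $I_j(Q,\lambda',w')$, and
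\[
0\le Y_{Q'}\le\bar y:=C2^{-j(d-\beta)}.
\]
Each $Y_{Q'}$ depends only on the coefficients of $Q'$ and its neighbours. Sorting cubes by position modulo $4$ gives $4^d$ families of conditionally independent variables.

Let $Y$ be a sum of independent variables with values in $[0,\bar y]$, and let $t\in(0,1]$. From $e^{\pm t}-1\le\pm t+t^2$ we get $\E e^{\pm t(Y-\E Y)/\bar y}\le e^{t^2\E Y/\bar y}$. Hence
\[
\P\big(|Y-\E Y|\ge t\,\E Y+\bar ys/t\big)\le2e^{-s}.
\]
Apply this to each family with $t=2^{-j\tau}$ and $s=2^{j\tau}$. By \eqref{eq:exp},
\[
\bar ys/t=C2^{-j(d-\beta-2\tau)}\le C2^{-j\tau}2^{-j\kappa d}\le C2^{-j\tau}|Q|.
\]
So \eqref{eq:inc} fails for some triple with probability at most $2^{Cj}\exp(-2^{j\tau})$. By Borel--Cantelli, almost surely it holds for all triples once $j$ is large.

{\bf Step 2.} Let $w\in\Bc_R$ and $\lambda\in(0,\frac12]$, and let $j$ be large in terms of $R$. By Taylor's formula and \eqref{eq:exp}, the net contains a triple with
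\[
|\lambda-\lambda'|\le2^{-12j},\qquad\sup_Q|w-w'|\le C2^{-j\kappa(1+\alpha)}\le C2^{-j(\beta+\tau)}.
\]
Since $\sup_j\|\xi_{<j}\|_\infty<\infty$, \eqref{eq:mu3} shows that replacing $\lambda$ by $\lambda'$ changes $I_j$ and $I_{j+1}$ by at most $C2^{-j}|Q|$. By \eqref{eq:mu2}, replacing $w$ by $w'$ then multiplies each of them by a factor between $\exp(-C2^{-j\tau})$ and $\exp(C2^{-j\tau})$. Thus \eqref{eq:inc} follows from Step 1.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:rough}]
We work on the event where Lemma \ref{lm:inc} holds for every $\mathbf e$, for $F=0$, and for a countable dense set of $F$ in the unit ball of $\Fc_0$.

{\bf Part (i).} Let $Q\in\Dc_i$ and $j_1=\max\{j_0,\lceil i/\kappa\rceil\}$. Iterating \eqref{eq:inc} and using \eqref{eq:mu1}, we get for $j\ge j_1$
\begin{equation}\label{eq:Ibound}
I_j+|Q|\le C(I_{j_1}+|Q|)\le C2^{j_1\beta}|Q|\le C2^{i\theta}|Q| .
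\end{equation}
For fixed $\lambda>0$, the function $\dv\mathcal V_\lambda$ is bounded and Lipschitz in $\eta$. Hence
\[
I_j\longrightarrow I_\infty:=\int_Q\dv\mathcal V_\lambda(x,\xi+w)\,dx .
\]
Taking $F=0$ gives
\begin{equation}\label{eq:lap}
\|\Delta H_\lambda(\cdot,\xi+w)\|_*\le C,\qquad w\in\Bc_R .
\end{equation}
Together with \eqref{eq:dom}, this proves (i).

{\bf Part (ii).} Fix $Q$. By Lemma \ref{lm:mu}, each $I_j(Q,\cdot,\cdot)$ is uniformly continuous on $(0,\frac12]\times\Bc_R$. By \eqref{eq:inc} and \eqref{eq:Ibound}, $I_j\to I_\infty$ uniformly on this set. So $I_\infty$ is uniformly continuous. Subtracting the case $F=0$ proves (ii) for $\psi=\mathbf 1_Q$ and $F$ in the countable set. Part (i) extends this to all $F\in\Fc_0$, and to uniform limits of dyadic step functions.

{\bf Part (iii).} As $U$ is bounded, we may assume $\eps\le1$. Let $\varphi$ be a smooth radial nonincreasing probability density on $\R^n$, supported in $B_4$, with $|D\varphi(v)|\ge c|v|$ on $B_3$. Put $\varphi_\eps=\eps^{-n}\varphi(\cdot/\eps)$ and
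\[
\Omega_\eps(x)=\int H_0(x,\eta(x)+v)\Delta\varphi_\eps(v)\,dv=\lim_{\lambda\to0}\int\Delta H_\lambda(x,\eta(x)+v)\varphi_\eps(v)\,dv .
\]
Fatou's lemma and \eqref{eq:lap}, applied with $R+4$, give $\|\Omega_\eps\|_*\le C$.

Fix $x$, omit it from the notation, and let $a^*$ maximize $\Theta(\eta,\cdot)$. The function
\[
\tilde H(v)=H_0(\eta+v)-H_0(\eta)-m(a^*)\cdot v
\]
is convex and nonnegative, and vanishes at $0$. Thus $v\cdot D\tilde H\ge\tilde H$ a.e., and
\[
\Omega_\eps=-\int D\tilde H\cdot D\varphi_\eps\,dv\ge c\eps^{-n-2}\int_{B_{3\eps}}\tilde H\,dv\ge c\eps^{-2}\sup_{B_{2\eps}}\tilde H .
\]
The last step is Jensen's inequality on balls of radius $\eps$. For $a\in U$ and a unit vector $e$, we have $H_0(\eta'+\eps e)\ge\Theta(\eta',a)+\eps e\cdot m(a)$. With $v'=\eta'-\eta$, this says
\[
\tilde H(v'+\eps e)\ge\tilde H(v')+\eps e\cdot(m(a)-m(a^*))-\big(H_0(\eta')-\Theta(\eta',a)\big).
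\]
Optimizing over $e$, we obtain
\begin{equation}\label{eq:conv}
|a-a^*|\le|m(a)-m(a^*)|\le C\eps\,\Omega_\eps+\eps^{-1}\big(H_0(\eta')-\Theta(\eta',a)\big).
\end{equation}
Taking $\eta'=\eta$ shows that the diameter of the set of maximizers has integral at most $C\eps$ for every $\eps$. It therefore vanishes a.e. Integrating \eqref{eq:conv} against $\pi(x,da)$ and taking the Morrey norm completes the proof.
\end{proof}

\section{Convergence and Selection by Vanishing Entropy Regularization}\label{sec:main}

We can now state the main result. Write $\omega(\lambda)=\sqrt{\lambda\ln(1/\lambda)}$, with $\omega(0)=0$.

\begin{Theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $(\xi,g)$ be given by \eqref{eq:beta}--\eqref{eq:noise} with any $\varsigma>0$. Almost surely there are $C<\infty$ and $\lambda_0\in(0,\frac12]$, depending on $(\xi,g)$, such that the problem with reward $r+\delta h$ has the following properties.
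\begin{itemize}
\item[(i)] {\rm(Finiteness)} $\Ec_0$ consists of an odd number $K$ of feedbacks $\pi^1,\dots,\pi^K$, all pure.
\item[(ii)] {\rm(Convergence)} For $0<\lambda\le\lambda_0$, the set $\Ec_\lambda$ consists of exactly $K$ feedbacks $\pi^1_\lambda,\dots,\pi^K_\lambda$. Their values are smooth functions of $\lambda$ with values in $\Cc^1$, and for each $i$,
\[
\|J_\lambda^{\pi^i_\lambda}-J_0^{\pi^i}\|_{\Cc^1}+\int_{\T^d}\Wc_1(\pi^i_\lambda(x),\pi^i(x))\,dx\le C\sqrt{\lambda\ln(1/\lambda)} .
\]
\item[(iii)] {\rm(Error bound)} For every $\eps$-equilibrium $\pi$ with $\eps\le1$, there is $i$ with
\[
\|J_0^{\pi}-J_0^{\pi^i}\|_{\Cc^1}+\int_{\T^d}\Wc_1(\pi(x),\pi^i(x))\,dx\le C\sqrt\eps .
\]
\item[(iv)] {\rm(Selection)} The set $\{(\lambda,J^\pi_\lambda):\lambda\in[0,\infty],\ \pi\in\Ec_\lambda\}\subset[0,\infty]\times\Cc^1$ is a finite disjoint union of compact arcs and loops, smooth where $0<\lambda<\infty$. Exactly one component meets $\lambda=\infty$. It is an arc that meets $\lambda=0$ only at its other endpoint, and so selects exactly one equilibrium.
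\end{itemize}
\end{Theorem}

\subsection{Proof of Theorem \ref{thm:main}}

Fix $\xi$ as in Theorem \ref{thm:rough}. By \eqref{eq:S} and Theorem \ref{thm:rough}(iii), Theorem \ref{thm:fix}(i) applies at $\lambda=0$, and all equilibria are pure. Fix $\gamma\in(0,1)$ with $\theta+\gamma<2$. Let $\Kc_R$ be the closed ball of radius $R$ in $\Cc^\alpha$. It is convex, and complete for the uniform distance. By \eqref{eq:S}, the functions $(0,DS_\lambda\zeta)$ with $\zeta\in\Kc_R$ all lie in one ball $\Bc_{R'}$. We write $T_\lambda'$ for the derivative of $T_\lambda$ in $\zeta$.

\begin{Lemma}\label{lm:T}
The map $(1/\lambda,\zeta)\mapsto(S_\lambda\zeta,T_\lambda\zeta)$ is smooth from $[0,\infty)\times\Cc^0$ to $\Cc^1\times\Cc^0$. For each $R$ there is $C$ such that, for $\zeta,\zeta^*\in\Kc_R$ and $z\in\Cc^0$:
\begin{itemize}
\item[(i)] for $\lambda\in[0,\frac12]$,
\[
\|S_\lambda\zeta-S_0\zeta^*\|_{\Cc^1}+\mathsf d(\pi_{\lambda,\zeta},\pi_{0,\zeta^*})+\|T_\lambda\zeta-T_0\zeta^*\|_\infty\le C\big(\omega(\lambda)+\|\zeta-\zeta^*\|_\infty\big);
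\]
\item[(ii)] $\|T_\lambda'(\zeta)z\|_{\Cc^\gamma}\le C\|z\|_\infty$ for $\lambda\in(0,\infty]$;
\item[(iii)] $T'_\lambda(\zeta)z$ has a limit in $\Cc^0$ as $\lambda\downarrow0$ and $\zeta\to\zeta^*$ uniformly within $\Kc_R$.
\end{itemize}
\end{Lemma}

\begin{proof}
{\bf Step 1: smoothness.} The function $H_\lambda$ and the Gibbs density are smooth in $(1/\lambda,\eta)$, uniformly in $(x,a)$, also at $1/\lambda=0$. The linearization of \eqref{eq:hjb} is $\rho-L^\pi$ with $\pi=\pi_{\lambda,\zeta}$. This is an isomorphism from $W^{2,p}$ to $L^p$, so $S$ is smooth by the implicit function theorem. The bound \eqref{eq:grad} is integrable on $(0,\infty)$. Iterating \eqref{eq:duh} therefore expands $P^\pi_t$ locally as a power series in the drift, which converges in operator norm on $L^\infty$, uniformly in $t$. Hence $T$ is smooth.

{\bf Step 2: dependence on the feedback.} For $s\le1$, sum the Gaussian upper bound over dyadic cubes of side comparable to $\sqrt s$. This gives $\|P^\pi_sf\|_\infty\le Cs^{-\theta/2}\|f\|_*$. The semigroup property, \eqref{eq:grad} and interpolation then yield
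\begin{equation}\label{eq:mor}
\|P^\pi_sf\|_{\Cc^\gamma}\le C(1+s^{-(\theta+\gamma)/2})\|f\|_*,\qquad s>0 .
\end{equation}
By \eqref{eq:duh} and Fubini's theorem,
\begin{equation}\label{eq:diff}
\Psi(u,\pi')-\Psi(u,\pi)=\int_0^\infty P_s^{\pi'}\big[q^{\pi'}(s)-q^\pi(s)+(b^{\pi'}-b^\pi)\cdot\Xi_s\big]ds,
\end{equation}
where
\[
\Xi_s=\int_0^\infty DP^\pi_t\big[k(s+t)u+q^\pi(s+t)\big]dt .
\]
For $u$ in a bounded subset of $\Cc^0$, \eqref{eq:grad} bounds $\|q(s)\|_\Fc+\|\Xi_s\|_\infty$ by a fixed function of $s$ that is integrable and locally bounded. Since $\theta+\gamma<2$, its product with $1+s^{-(\theta+\gamma)/2}$ is integrable. As $|F^{\pi'}-F^\pi|\le\|F\|_\Fc\Wc_1(\pi',\pi)$, we obtain
\begin{equation}\label{eq:lipPsi}
\|\Psi(u',\pi')-\Psi(u,\pi)\|_\infty\le C\big(\|u'-u\|_\infty+\mathsf d(\pi',\pi)\big).
\end{equation}

{\bf Step 3: proof of (i) and (ii).} Let $u=S_\lambda\zeta$ and $\pi=\pi_{\lambda,\zeta}$. For $\lambda\le\frac12$, \eqref{eq:soft} gives
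\[
H_0(\cdot,\eta_u)-\Theta^\pi(\cdot,\eta_u)\le(H_0-H_\lambda)(\cdot,\eta_u)\le C\omega(\lambda)^2 .
\]
Also $u=S_0\big(\zeta-(H_0-H_\lambda)(\cdot,\eta_u)\big)$. The first term in (i) is therefore bounded by \eqref{eq:S}. The second is bounded by Theorem \ref{thm:rough}(iii) with $\eps=C(\omega(\lambda)+\|\zeta-\zeta^*\|_\infty)$. The third is bounded by \eqref{eq:lipPsi}.

For $\lambda\in(0,\infty]$, put $v=(\rho-L^\pi)^{-1}z$ and $w=(0,Du)$. Differentiation of \eqref{eq:diff} gives
\begin{equation}\label{eq:DT}
T'_\lambda(\zeta)z=\int_0^\infty k(t)P_t^\pi v\,dt+\int_0^\infty P^\pi_s\Big[\Big(\nu_{\lambda,w}^{q(s)}+\sum_{i=1}^d\Xi_s^i\,\nu_{\lambda,w}^{b_i}\Big)\cdot(0,Dv)\Big]ds .
\end{equation}
We have $\|v\|_{\Cc^1}\le C\|z\|_\infty$. So (ii) follows from \eqref{eq:grad}, \eqref{eq:mor} and Theorem \ref{thm:rough}(i).

{\bf Step 4: proof of (iii).} Put $\pi^*=\pi_{0,\zeta^*}$. By (i), $u\to S_0\zeta^*$ in $\Cc^1$, and $F^\pi\to F^{\pi^*}$ boundedly and in $L^1$ for each $F\in\Fc$. For fixed $t>0$ and $j=0,1$, \eqref{eq:duh} gives
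\[
|D_x^j(\mathsf p_t^\pi-\mathsf p_t^{\pi^*})(x,y)|\le\int_0^t\!\int|D^j_x\mathsf p^\pi_s(x,x')|\,|b^\pi-b^{\pi^*}|(x')\,|D_{x'}\mathsf p^{\pi^*}_{t-s}(x',y)|\,dx'\,ds .
\]
By the Gaussian bounds, the inner integral is at most $C_ts^{-1/2}(t-s)^{-1/2}$. For each $s\in(0,t)$ it tends to zero uniformly in $(x,y)$. Hence $\mathsf p^\pi_t$ and $D_x\mathsf p_t^\pi$ converge uniformly. By dominated convergence, $v$ converges in $\Cc^1$, each $\Xi_s$ converges in $\Cc^0$, and the first term of \eqref{eq:DT} converges.

Fix $x$ and $s>0$. The integrand of the second term at $x$ is a finite sum of expressions $\int\psi\cdot\nu^F_{\lambda,w}\,dy$. In each, $F\in\Fc_0$ is fixed and the continuous function $\psi$ converges uniformly. These expressions converge by Theorem \ref{thm:rough}(i)--(ii). The majorant from Step 2 allows integration in $s$. Thus $T_\lambda'(\zeta)z$ converges pointwise, and by (ii) it converges uniformly.
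\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
It suffices to fix an integer $M$ and argue on the event $\|g\|_{\Cc^1}\le M$. Let $R_0$ be as in Theorem \ref{thm:fix}.

{\bf Step 1: reduction to finitely many dimensions.} Choose $R$ such that $\|\zeta\|_{\Cc^1}\le R_0$ implies $\|\zeta\|_{\Cc^\alpha}\le R-3$. Let $\Pi$ be the Fourier projection onto the space $E_N$ of real trigonometric polynomials of degree at most $N$ in each variable, and let $\Pi^\perp=I-\Pi$. The norm of $\Pi$ on $\Cc^0$ is $O(\ln^dN)$. By Jackson's inequality and interpolation, the norms of $\Pi^\perp:\Cc^\gamma\to\Cc^0$ and $\Pi^\perp:\Cc^1\to\Cc^\alpha$ tend to zero as $N\to\infty$.

By \eqref{eq:S}, \eqref{eq:Psi} and Lemma \ref{lm:T}(ii), we can therefore choose $N$, depending only on $\xi$ and $M$, such that
\begin{align*}
\|\Pi^\perp f\|_{\Cc^\alpha}&\le\tfrac12&&\text{if }\|f\|_{\Cc^1}\le\max\{M,R_0\},\\
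\|\Pi^\perp T_\lambda\zeta\|_{\Cc^\alpha}&\le\tfrac12&&\text{if }\zeta\in\Kc_R,\ \lambda\in[0,\infty],\\
\|\Pi^\perp T'_\lambda(\zeta)\|_{\Cc^0\to\Cc^0}&\le\tfrac12&&\text{if }\zeta\in\Kc_R,\ \lambda\in(0,\infty].
\end{align*}
Then $\Pi^\perp T_\lambda$ is $\frac12$-Lipschitz on $\Kc_R$ for the uniform distance. By Lemma \ref{lm:T}(i), this includes $\lambda=0$. Put
\[
\Oc=\{y\in E_N:\|y\|_{\Cc^\alpha}<R-1\},\qquad\Oc_0=\{y\in E_N:\|y\|_{\Cc^\alpha}\le R-2\}.
\]
Whenever $\|\Pi^\perp g\|_{\Cc^\alpha}\le\frac12$ and $y\in\Oc$, the map
\[
\zeta\longmapsto y+\Pi^\perp g+\Pi^\perp T_\lambda\zeta
\]
is a contraction of $\Kc_R$. Its fixed point $\zeta_\lambda(y)$ is continuous on $[0,\infty]\times\Oc$ and $2$-Lipschitz in $y$. Define
\[
\Phi_\lambda(y)=y-\Pi T_\lambda\zeta_\lambda(y).
\]
By Theorem \ref{thm:fix}(iii), the map $y\mapsto\zeta_\lambda(y)$ is a bijection from the solutions of
\begin{equation}\label{eq:red}
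\Phi_\lambda(y)=\Pi g
\end{equation}
onto the solutions of \eqref{eq:fix}. All solutions of \eqref{eq:red} lie in the compact set $\Oc_0$.

{\bf Step 2: regular values.} By the implicit function theorem, $\zeta_\lambda(y)$ and $\Phi_\lambda(y)$ are smooth in $(1/\lambda,y)\in[0,\infty)\times\Oc$, and
\[
D_y\zeta_\lambda(y)=\sum_{j\ge0}\big(\Pi^\perp T_\lambda'(\zeta_\lambda(y))\big)^j\Big|_{E_N}.
\]
By Lemma \ref{lm:T}(iii), each term has a limit as $(\lambda,y)\to(0,y^*)$, for every $y^*\in\Oc$. The series converges uniformly. Hence $D_y\Phi$ extends continuously to $[0,\infty]\times\Oc$. In particular, $\Phi_0$ is $\Cc^1$, with this extension as its derivative.

Apply Sard's theorem to the $\Cc^1$ map $\Phi_0$, whose domain and target have equal dimension, and to the smooth map $(\lambda,y)\mapsto\Phi_\lambda(y)$ on $(0,\infty)\times\Oc$. Almost every point of $E_N$ is a regular value of both. These maps depend on $g$ only through $\Pi^\perp g$. The vector $\Pi g$ has a density and is independent of $\Pi^\perp g$. So $\Pi g$ is almost surely a regular value of both maps. The numbers $R_0,R,N$ can be chosen measurably in $\xi$. The maps and their derivatives are then measurable in $(\xi,g)$ and continuous in $(\lambda,y)$, so this event is measurable and Fubini's theorem applies. We fix such a $g$.

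{\bf Step 3: counting.} At $\lambda=0$, the solutions of \eqref{eq:red} are nondegenerate and lie in $\Oc_0$. They form a finite set $\{y^1,\dots,y^K\}$. By the implicit function theorem and compactness, there is $\lambda_0>0$ such that \eqref{eq:red} has exactly $K$ solutions $y^i_\lambda$ for $\lambda\le\lambda_0$. They are nondegenerate, smooth in $\lambda>0$, and converge to $y^i$ as $\lambda\to0$.

At $\lambda=\infty$ there is exactly one solution, and it is nondegenerate. Indeed, if $D_y\Phi_\infty\dot y=0$, then $z=D_y\zeta_\infty\dot y$ satisfies $z=T_\infty'z$. Hence $z=0$ and $\dot y=\Pi z=0$.

The solutions with $1/\lambda\in[0,1/\lambda_0]$ therefore form a compact one-dimensional manifold with exactly $K+1$ boundary points. Such a manifold is a finite disjoint union of arcs and loops \cite{Milnor}. So $K$ is odd, and the arc that starts at $\lambda=\infty$ ends at one of the $y^i_{\lambda_0}$. Attach the $K$ branches over $[0,\lambda_0]$ and apply the map $(\lambda,y)\mapsto(\lambda,S_\lambda\zeta_\lambda(y))$. This map is a continuous injection, and an immersion for $0<\lambda<\infty$. We obtain (i), (iv), and (ii) except for the rate.

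{\bf Step 4: rates.} Put $\zeta^i=\zeta_0(y^i)$. We claim that
\begin{equation}\label{eq:err}
\min_i\|\zeta-\zeta^i\|_\infty\le C\|\zeta-g-T_0\zeta\|_\infty\qquad\text{if }\|\zeta\|_{\Cc^1}\le R_0 .
\end{equation}
Let $f=\zeta-g-T_0\zeta$ and $y=\Pi\zeta\in\Oc_0$. The contraction property gives $\|\zeta-\zeta_0(y)\|_\infty\le2\|\Pi^\perp f\|_\infty$. By Lemma \ref{lm:T}(i),
\[
\|\Phi_0(y)-\Pi g\|_\infty=\big\|\Pi f+\Pi\big(T_0\zeta-T_0\zeta_0(y)\big)\big\|_\infty\le C\|f\|_\infty .
\]
Nondegeneracy and compactness give $\min_i\|y-y^i\|_\infty\le C\|\Phi_0(y)-\Pi g\|_\infty$ on $\Oc_0$. Since $\zeta_0$ is Lipschitz, \eqref{eq:err} follows.

For $\zeta=\zeta_\lambda(y^i_\lambda)$, we have $\zeta-g-T_0\zeta=T_\lambda\zeta-T_0\zeta$. Its norm is at most $C\omega(\lambda)$ by Lemma \ref{lm:T}(i). After decreasing $\lambda_0$, the minimum in \eqref{eq:err} is attained at the same index $i$. Thus $\|\zeta-\zeta^i\|_\infty\le C\omega(\lambda)$, and Lemma \ref{lm:T}(i) completes the proof of (ii).

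Finally, let $\pi$ be an $\eps$-equilibrium, and take $u$ and $\zeta$ from Theorem \ref{thm:fix}(ii). By \eqref{eq:S}, $\|u-S_0\zeta\|_{\Cc^1}\le C\eps$. Theorem \ref{thm:rough}(iii), applied with $C\sqrt\eps$ in place of $\eps$, gives $\mathsf d(\pi,\pi_{0,\zeta})\le C\sqrt\eps$. By \eqref{eq:lipPsi},
\[
\|\zeta-g-T_0\zeta\|_\infty=\|\Psi(u,\pi)-\Psi(S_0\zeta,\pi_{0,\zeta})\|_\infty\le C\sqrt\eps .
\]
Now \eqref{eq:err} and Lemma \ref{lm:T}(i) with $\lambda=0$ prove (iii).
\end{proof}

\subsection{Sharpness of Theorem \ref{thm:main}}

In the examples, $d=1$, $\sigma=1$, $U=[-1,1]$, $\mm$ is uniform, and $\delta(t)=e^{-t}$.

\begin{Example}[Convergence can fail for an exceptional reward]\label{ex:fail}
We use two maxima whose Gibbs weights oscillate as $\lambda\to0$, a device known from spin systems \cite{vER}. The functions $w_\pm(s)=(2\pm\sin\ln s)/s$ are strictly decreasing on $(0,\infty)$. Choose $F\in\Cc^\infty(U)$, negative on $(-1,1)$, with $F(\pm1)=0$ and $F(\pm(1-s))=-e^{-w_\pm(s)}$ for $0<s\le\frac12$. Take $b=0$, $h=0$ and
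\[
r(t,x,a)=e^{-t}F(a)+2(e^{-t}-e^{-2t})a .
\]
For each $\lambda>0$, the only equilibrium is $\pi_\lambda\propto e^{F/\lambda}\mm$. Its value is $\int a\,d\pi_\lambda+o(1)$.

Let $\Lambda=\ln(1/\lambda)\to\infty$ along values with $\cos\ln\Lambda=1$. Then $w_\pm(t/\Lambda)=\Lambda w_\pm(t)$, so
\[
\Lambda\int_0^{1/2}e^{F(\pm(1-s))/\lambda}ds=\int_0^{\Lambda/2}\exp\big(-e^{\Lambda(1-w_\pm(t))}\big)dt\longrightarrow t_\pm,\qquad\text{where }w_\pm(t_\pm)=1 .
\]
Since $w_+(2)>1>w_-(2)$, we have $t_+>t_-$. The value thus tends to $(t_+-t_-)/(t_++t_-)>0$. Along $\cos\ln\Lambda=-1$ the two maxima exchange roles, and the value tends to the opposite number.
\end{Example}

\begin{Example}[The exponent $1/2$ is optimal for policies]
Take $b=0$ and $r=-e^{-t}a^2/2$, and let $\xi^1$ be the first component of $\xi$. With positive probability, $|\xi^1|\le\frac12$ on some interval. On this interval the equilibrium action is $\xi^1(x)$, while the regularized equilibrium is the normal law $N(\xi^1(x),\lambda)$ conditioned on $U$. Their distance is at least $c\sqrt\lambda$ for small $\lambda$. For small $\eps$, shifting the equilibrium action by $\sqrt\eps$ on the interval gives an $\eps$-equilibrium. Hence (iii) is sharp, and (ii) is sharp up to the logarithm.
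\end{Example}

\begin{Example}[Several equilibria persist under perturbation]
Let $\mathsf p_t$ be the heat kernel on $\T$, and let $\mathcal N=\int_0^\infty(e^{-t}-e^{-2t})\mathsf p_t\,dt$. This function is even, nonconstant and $\Cc^1$. Pick $x_0$ with $\mathcal N'(x_0)\ne0$. Let $\psi$ be a sum of two smooth nonnegative bumps of unit mass at $0$ and $x_0$, and let $u_0$ be the convolution of $\mathcal N$ with $\psi$. If the bumps are narrow, $u_0'$ does not vanish on the support of $\psi$. Take
\[
b(x,a)=\eps_0\,a\,u_0'(x),\qquad r(t,x,a)=(e^{-t}-e^{-2t})\,a\,\psi(x).
\]
Let $\mathcal A_\pm$ be small disjoint closed balls around $\pm u_0$ in $\Cc^1$. Suppose that $u\in\mathcal A_\pm$ and that $\|h\|_\Fc$ is small compared with $\eps_0>0$. As $\lambda\to0$, the feedback $\pi=\Gamma_\lambda(\cdot,\eta_u)$ concentrates at $\pm1$, uniformly in $u$ and on the support of $\psi$. By \eqref{eq:soft}, \eqref{eq:grad} and \eqref{eq:duh},
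\[
\|J_\lambda^\pi\mp u_0\|_{\Cc^1}\le C(\eps_0+\|h\|_\Fc)+o(1).
\]
Fix $\eps_0$ small. For small $h$ and $\lambda$, the continuous compact map $u\mapsto J^\pi_\lambda$ preserves both balls. Schauder's fixed point theorem and Lemma \ref{lm:value} give two elements of $\Ec_\lambda$. By Theorem \ref{thm:main}, $K\ge3$ with probability tending to one as $\varsigma\to0$.
\end{Example}

\begin{thebibliography}{99}\small
\bibitem{BHWZ} E. Bayraktar, Y.-J. Huang, Z. Wang and Z. Zhou. Relaxed equilibria for time-inconsistent Markov decision processes. \emph{Math. Oper. Res.} 50, 2025.
\bibitem{BWYZ} E. Bayraktar, Z. Wang, X. Yu and K. Zhang. Equilibrium for time-inconsistent mean field games: a systematic analysis by entropy regularization. arXiv:2605.14363, 2026.
\bibitem{BKM} T. Bj\"ork, M. Khapko and A. Murgoci. On time-inconsistent stochastic control in continuous time. \emph{Finance Stoch.} 21, 2017.
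\bibitem{CW} F. Cao and Z. Wang. Time-inconsistent MDPs with entropy regularization: equilibrium existence and policy iteration. arXiv:2608.20811, 2026.
\bibitem{CG} R. Catellier and M. Gubinelli. Averaging along irregular curves and regularisation of ODEs. \emph{Stochastic Process. Appl.} 126, 2016.
\bibitem{Davie} A. M. Davie. Uniqueness of solutions of stochastic differential equations. \emph{Int. Math. Res. Not.}, 2007.
\bibitem{DE} U. Doraszelski and J. F. Escobar. A theory of regular Markov perfect equilibria in dynamic stochastic games: genericity, stability, and purification. \emph{Theor. Econ.} 5, 2010.
\bibitem{vER} A. C. D. van Enter and W. M. Ruszel. Chaotic temperature dependence at zero temperature. \emph{J. Stat. Phys.} 127, 2007.
\bibitem{GG} L. Galeati and M. Gubinelli. Noiseless regularisation by noise. \emph{Rev. Mat. Iberoam.} 38, 2022.
\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
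\bibitem{Global} Global well-posedness of fully nonlinear equilibrium HJB equations. arXiv:2612.24784, 2026.
\bibitem{GLS} G. Gripenberg, S.-O. Londen and O. Staffans. \emph{Volterra Integral and Functional Equations}. Cambridge University Press, 1990.
\bibitem{Har} J. C. Harsanyi. Oddness of the number of equilibrium points: a new proof. \emph{Internat. J. Game Theory} 2, 1973.
\bibitem{HP} P. J.-J. Herings and R. Peeters. Stationary equilibria in stochastic games: structure, selection, and computation. \emph{J. Econom. Theory} 118, 2004.
\bibitem{HYZ} Y.-J. Huang, X. Yu and K. Zhang. Policy iteration achieves regularized equilibrium under time inconsistency. arXiv:2603.06145, 2026.
\bibitem{HSY} B. R. Hunt, T. Sauer and J. A. Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.} 27, 1992.
\bibitem{Krylov} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
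\bibitem{LP} Q. Lei and C. S. Pun. On the well-posedness of Hamilton--Jacobi--Bellman equations of the equilibrium type. arXiv:2307.01986.
\bibitem{MP} R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for normal form games. \emph{Games Econom. Behav.} 10, 1995.
\bibitem{MPZ} S. Menozzi, A. Pesce and X. Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. \emph{J. Differential Equations} 272, 2021.
\bibitem{Milnor} J. Milnor. \emph{Topology from the Differentiable Viewpoint}. University Press of Virginia, 1965.
\bibitem{Strotz} R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. \emph{Rev. Econ. Stud.} 23, 1955.
\bibitem{TZZ} W. Tang, Y. P. Zhang and X. Y. Zhou. Exploratory HJB equations and their convergence. \emph{SIAM J. Control Optim.} 60, 2022.
\bibitem{WZZ} H. Wang, T. Zariphopoulou and X. Y. Zhou. Reinforcement learning in continuous time and space: a stochastic control approach. \emph{J. Mach. Learn. Res.} 21, 2020.
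\bibitem{WYZZ} Z. Wang, X. Yu, J. Zhang and Z. Zhou. Equilibrium under time-inconsistency: a new existence theory by vanishing entropy regularization. arXiv:2603.10321, 2026.
\bibitem{Wilson} R. Wilson. Computing equilibria of $N$-person games. \emph{SIAM J. Appl. Math.} 21, 1971.
\bibitem{Wu} C.-H. Wu. Feedback cycles in exploratory equilibria. arXiv:2607.18128, 2026.
\bibitem{Yong} J. Yong. Time-inconsistent optimal control problems and the equilibrium HJB equation. \emph{Math. Control Relat. Fields} 2, 2012.
\end{thebibliography}

\end{document}
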